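# UNCAPACITATED LOT-SIZING WITH START-UP COSTS: OPTIMAL SEPARATION OF THE (l, R, S) INEQUALITIES, AND A STRONGER FAMILY

Claude

*Autonomous unpublished manuscript*

The $(l,R,S)$ inequalities give a tight formulation of the $T$-period uncapacitated lot-sizing problem with nonnegative start-up costs. We separate them in $O(T\log T)$ time, in place of $O(T^3)$, and prove that this is optimal for algebraic computation trees. We also show that they do not describe the convex hull when the start-up variables must record start-ups exactly. For that model we derive a strictly stronger family and separate it in $O(T^2\log T)$ time. If the first demand is positive, this family implies every valid inequality with at most two distinct production coefficients. Finally, we exhibit facets with arbitrarily many distinct production coefficients.

---

A cutting plane method for production planning calls a separation routine for every item in every round, so both the strength of the cuts and the cost of finding them matter. Here we improve both for a machine that incurs a charge whenever it is switched on.

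The model is that of Wolsey (1989):

$$\min\Big\{\sum_{i=1}^T (p_iy_i+h_is_i+c_ix_i+f_iz_i):\ (y,s,x,z)\in X\Big\},\tag{1}$$

where $X$ is given by $s_0=s_T=0$ and, for $i=1,\dots,T$,

$$s_{i-1}+y_i=d_i+s_i,\qquad y_i\le d_{iT}x_i,$$
$$x_i-x_{i-1}\le z_i\le x_i,\qquad z_i\le 1-x_{i-1},$$
$$s_i,y_i\ge0,\qquad x_i,z_i\in\{0,1\}.$$

The variables $y,s,x,z$ represent production, stock, setups and start-ups. The demands $d_i\ge0$ and the initial state $x_0\in\{0,1\}$ are data. We write $d_{it}=d_i+\dots+d_t$, $D_t=d_{1t}$, $[t]=\{1,\dots,t\}$ and $y(S)=\sum_{j\in S}y_j$. Since $s_t=y([t])-D_t$, we regard points as triples $(y,x,z)$.

Let $X^+$ be the set obtained by omitting the bounds $z_i\le1-x_{i-1}$. If $f\ge0$, the optimal value of (1) is the same over $X$ and $X^+$. We denote the linear relaxations of the two formulations by $L$ and $L^+$. Running times count arithmetic operations and comparisons.

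Without start-ups, the convex hull is described by the $(l,S)$ inequalities of Barany, Van Roy and Wolsey (1984), which can be separated in $O(T\log T)$ time (see Pochet and Wolsey 2006). With start-ups, Eppen and Martin (1987) gave a tight extended formulation, and Wolsey (1989) gave a family of inequalities with an $O(T^2)$ separation algorithm. Van Hoesel, Wagelmans and Wolsey (1994) enlarged this family to the $(l,R,S)$ inequalities, proved a convex hull theorem, and reduced separation to shortest path problems. The resulting $O(T^3)$ bound is the best we know of in the literature (see the tables in Wolsey 2002). The closing note of Wolsey (1989) announces the convex hull theorem for $X$. We shall see that it must be understood for a model such as $X^+$, and is false for $X$.

In Section 1, we derive inequalities for $X$ that strictly extend the $(l,R,S)$ family, and show that they are the strongest possible with two production coefficients when $d_1>0$. Section 2 contains the main result: most violated $(l,R,S)$ inequalities for all $T$ values of $l$ can be found together in $O(T\log T)$ time. The larger family is separated there in $O(T^2\log T)$ time. Section 3 gives an $\Omega(T\log T)$ lower bound. In Section 4, we compare the convex hulls of $X^+$ and $X$.

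## 1. STRONGER VALID INEQUALITIES

For $i\in[T]$ define

$$v_i(1,1)=x_i-z_i,\qquad v_i(0,1)=z_i,$$
$$v_i(1,0)=x_{i-1}-x_i+z_i,\qquad v_i(0,0)=1-x_{i-1}-z_i.$$

These expressions are nonnegative on $L$. On $X$, $v_i(b,b')$ is the indicator of $(x_{i-1},x_i)=(b,b')$. For $j\in S$, let $j^-$ be the preceding element of $S$, or $0$ if there is none.

**Proposition 1.** *Let $l\in[T]$ and $R\subseteq S\subseteq[l]$, where $R$ contains the first element of $S$. Let $a\in\{0,1\}^T$ satisfy $a_j=1$ for $j\in S$. Then*

$$y(S)\le\sum_{j\in R}d_{jl}x_j+\sum_{j\in S\setminus R}d_{jl}\sum_{i=j^-+1}^{j}v_i(1-a_{i-1},a_i)+s_l\tag{2}$$

*is valid for $X$. The choice $a=(1,\dots,1)$ gives the $(l,R,S)$ inequality*

$$y(S)\le\sum_{j\in R}d_{jl}x_j+\sum_{j\in S\setminus R}d_{jl}(z_{j^-+1}+\dots+z_j)+s_l,\tag{3}$$

*which is also valid for $X^+$.*

**Proof.** All terms on the right are nonnegative, so we may suppose that some period of $S$ has a setup. Let $t$ be the first. Then $y(S)\le y_t+\dots+y_l\le d_{tl}+s_l$, and it suffices to show that the term indexed by $t$ is at least $d_{tl}$.

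**Case 1.** $t\in R$. The term is $d_{tl}x_t=d_{tl}$.

**Case 2.** $t\notin R$. Then $x_{t^-}=0\ne a_{t^-}$ and $x_t=a_t$. The first $i>t^-$ with $x_i=a_i$ therefore satisfies $i\le t$ and $v_i(1-a_{i-1},a_i)=1$. When $a=(1,\dots,1)$, this step uses only $z_i\ge x_i-x_{i-1}$, so it applies to $X^+$. ∎

The inequalities of Wolsey (1989), including those of its closing note, are cases of (3). The inner sum in (2) is an upper bound on $(1-x_{j^-})x_j$. That bound is essentially a cycle inequality for the Boolean quadric polytope (Padberg 1989).

**Example.** Take $T=4$, unit demands and $z_1=1-x_0$. The following two points belong to $X^+$:

$$y=(1,3,0,0),\quad x=(1,1,1,0),\quad (z_2,z_3,z_4)=(0,1,0);$$
$$y=(3,0,0,1),\quad x=(1,0,0,1),\quad (z_2,z_3,z_4)=(0,0,1).$$

Their midpoint satisfies every inequality (3). It also satisfies $z_i\le1-x_{i-1}$ for all $i$, so it lies in $L$. With $l=4$, $S=\{2,4\}$, $R=\{2\}$ and $a_3=0$, inequality (2) is

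$$y_2+y_4\le 3x_2+(1-x_2-z_3)+(x_4-z_4).$$

At the midpoint this reads $2\le 3/2$. Thus $L$ and (3) do not describe $\operatorname{conv}(X)$.

We next optimize out $R$ and $a$. Given a point of $L^+$, put $Z_j=z_1+\dots+z_j$ and

$$\delta(0,j)=x_j,\qquad \delta(i,j)=\min\{x_j,Z_j-Z_i\}\quad(1\le i<j),\qquad \kappa(S)=\sum_{j\in S}\delta(j^-,j).$$

For fixed $l$ and $S$, the tightest inequality (3) at this point is

$$y(S)\le\sum_{j\in S}d_{jl}\,\delta(j^-,j)+s_l=\sum_{t\le l}d_t\,\kappa(S\cap[t])+s_l.\tag{4}$$

If all these inequalities hold, then

$$y(S)\le\sum_{t=1}^Td_t\min\{1,\kappa(S\cap[t])\}\qquad\text{for all }S\subseteq[T].\tag{5}$$

To see this, note that $\kappa(S\cap[t])$ is nondecreasing in $t$, and take the largest $l\ge0$ with $\kappa(S\cap[l])<1$. Apply (4) to $S\cap[l]$, and add $y(S\setminus[l])\le d_{l+1,T}-s_l$.

For a point of $L$, let $\rho(i,j)$ be the minimum of $\sum_{k=i+1}^jv_k(1-a_{k-1},a_k)$ over 0–1 sequences with $a_i=a_j=1$. Define $\hat\delta$ and $\hat\kappa$ as above, with $\rho(i,j)$ in place of $Z_j-Z_i$. The sequence $a$ can be chosen independently between consecutive elements of $S$. Hence the family (2) amounts to (4) with $\hat\delta$ and $\hat\kappa$, and it implies (5) with $\hat\kappa$.

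**Proposition 2.** *Suppose that $d_1>0$. If $\alpha y+\beta x+\gamma z\le\pi$ is valid for $X$ and $\alpha_1,\dots,\alpha_T$ take at most two values, then this inequality is implied by $L$ and (2).*

**Proof.** After adding a multiple of $y([T])=D_T$ and scaling, we may assume that $\alpha y=y(S)$ for some $S$. Let $(y,x,z)\in L$ satisfy (2). The inequality with $l=1$ and $S=\{1\}$ gives $x_1=1$. It suffices to construct a random point $(\tilde y,\tilde x,\tilde z)$ of $X$ with $E\tilde x=x$, $E\tilde z=z$ and $E\tilde y(S)\ge y(S)$.

Consider the layered network with nodes $(k,b)$, for $0\le k\le T$ and $b\in\{0,1\}$. Place flow $v_k(b,b')$ on the arc from $(k-1,b)$ to $(k,b')$. This is a unit flow, of which $x_k$ passes through $(k,1)$. A random path whose arc probabilities equal this flow defines $\tilde x,\tilde z$ with the required means.

Let $i<j$ be consecutive elements of $S$. Use $v$ as capacities on layers $i,\dots,j$, and consider a cut separating the source $(i,0)$ from the sink $(j,1)$.

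- If a whole layer is on the sink side, the capacity is at least $1-x_i$, because $v$ carries that amount from the source to the layer.
- If a whole layer is on the source side, the capacity is similarly at least $x_j$.
- Otherwise, exactly one node $(k,a_k)$ of each layer is on the sink side, and $a_i=a_j=1$. The capacity is then at least $\rho(i,j)$.

So there is a flow of value at least $\min\{1-x_i,\hat\delta(i,j)\}$ from $(i,0)$ to $(j,1)$ within the capacities. Decompose this flow into paths, and decompose the remainder of $v$ into paths from layer $i$ to layer $j$. Before the first and after the last element of $S$, use any path decomposition.

We join these pieces from left to right. Let $u$ be the probability of having no setup in $S\cap[i]$. These outcomes are all at $(i,0)$, so $u\le1-x_i$. Give them priority for the paths that end at $(j,1)$. Then $u$ falls by at least $\min\{u,\hat\delta(i,j)\}$. By induction, the probability of a setup in $S\cap[t]$ is at least $\min\{1,\hat\kappa(S\cap[t])\}$ for every $t$.

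Produce $d_t$ at the first setup in $S\cap[t]$ if there is one, and in period 1 otherwise. Then (5), with $\hat\kappa$, gives $E\tilde y(S)\ge y(S)$. ∎

## 2. FAST SEPARATION

Fix $(y,x,z)\in L^+$. For $l\in[T]$ and every $S\subseteq[T]$, define

$$g_l(S)=y(S)-\sum_{t\le l}d_t\,\kappa(S\cap[t])=\sum_{j\in S}\big[y_j-\lambda_{jl}\,\delta(j^-,j)\big],$$

where $\lambda_{jl}=\max\{0,D_l-D_{j-1}\}$. A period $j>l$ contributes $y_j\ge0$ and does not affect earlier terms. Hence, if $S$ maximizes $g_l$, then $S\cap[l]$ gives a most violated inequality (3) for this $l$. Its violation, possibly nonpositive, is $g_l(S)-d_{l+1,T}$.

Solving these $T$ problems independently takes quadratic time even if each is solved in linear time. The saving comes from the fact that their solutions can be chosen nested.

**Proposition 3.** *Let $k\le l$. If $A$ maximizes $g_k$ and $B$ maximizes $g_l$, then $A\cup B$ maximizes $g_k$ and $A\cap B$ maximizes $g_l$.*

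**Proof.** Associate with period $j$ the interval $I_j=[Z_j-x_j,\,Z_j]$. Both endpoints are nondecreasing in $j$, because $z_j\ge0$ and $z_j\ge x_j-x_{j-1}$. For $j\in S$ with $j^-\ge1$, the part of $I_j$ not covered by earlier intervals of $S$ is therefore the part to the right of $Z_{j^-}$. Its length is $\delta(j^-,j)$.

Thus $\kappa(S)$ is the length of $\bigcup_{j\in S}I_j$, so $\kappa$ is nondecreasing and submodular. It follows that $g_k$ is supermodular and that $g_k-g_l$ is nondecreasing. Consequently

$$0\ge g_k(A\cup B)-g_k(A)\ge g_k(B)-g_k(A\cap B)\ge g_l(B)-g_l(A\cap B)\ge0,$$

and equality holds throughout. ∎

The last step is the monotonicity argument of Topkis (1978). Nested solutions have also been exploited by bisection in parametric cut problems (Gallo, Grigoriadis and Tarjan 1989; Hochbaum 2001). To use bisection here, we must handle a subproblem in time that does not depend on the number of periods already fixed.

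Let $F$ be a set of periods fixed in $S$, and let $U$, disjoint from $F$, be the undecided periods. Call $U$ *labelled for $F$* if it is listed in increasing order and each element carries its left and right neighbors in $F\cup\{0,T+1\}$. We precompute all $D_j$ and $Z_j$.

**Proposition 4.** *Let $U$ be labelled for $F$.*

a. *For any $m$, a set $A\subseteq U$ maximizing $g_m(F\cup A)$ can be found in $O(|U|+1)$ time.*

b. *Given $A$ and the values $g_l(F)$ for $l$ in a nonempty interval $J$, we can compute $g_l(F\cup A)$ for all $l\in J$, and label $U\setminus A$ for $F\cup A$, in $O(|U|+|J|)$ time.*

**Proof.** Set $y_{T+1}=x_{T+1}=z_{T+1}=0$. Then $g_l(S)$ is the length of the increasing path from $0$ through $S$ to $T+1$, where arc $(i,j)$ has length $y_j-\lambda_{jl}\delta(i,j)$.

a. The problem splits over the gaps between consecutive elements $\sigma<\tau$ of $F\cup\{0,T+1\}$. Only gaps containing an element of $U$ matter, and the labels identify them. In such a gap we need a longest path from $\sigma$ to $\tau$ through $U$. Writing $\lambda_j=\lambda_{jm}$, we have $V(\sigma)=0$ and

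$$V(j)=y_j+\max\Big\{\max_iV(i)-\lambda_jx_j,\ \ \max_{i\ne0}\,[V(i)+\lambda_jZ_i]-\lambda_jZ_j\Big\}.$$

Here $i$ ranges over $\sigma$ and the elements of $U$ between $\sigma$ and $j$.

The first inner maximum is a running maximum. The second evaluates the upper envelope of the lines $\lambda\mapsto V(i)+\lambda Z_i$. The lines arrive in nondecreasing order of slope, and the arguments $\lambda_j$ are nonincreasing. We may therefore use the geometric technique of Van Hoesel, Wagelmans and Moerman (1994), as follows.

Keep the lines of the envelope on a stack, with the steepest on top. Discard a new line if a parallel line on top dominates it. Otherwise, pop the lines it removes from the envelope, and push it. To evaluate at $\lambda_j$, pop the top line as long as the line below is at least as high at $\lambda_j$. A line popped in this way is dominated at all later arguments, and the remaining top line attains the maximum. Each line is pushed and popped at most once. The time is thus linear, and predecessor pointers give $A$.

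b. Inserting $A$ removes at most $|A|$ arcs from the path of $F$ and adds at most $2|A|$. One scan of $U$ updates the labels and lists these arcs in order of their heads. The difference $g_l(F\cup A)-g_l(F)$ is $y(A)$ plus one term $\pm\delta(i,j)\lambda_{jl}$ for each listed arc. This term vanishes for $l<j$ and equals $\pm\delta(i,j)(D_l-D_{j-1})$ for $l\ge j$. Sweep through $J$ and the list together, keeping running sums of $\pm\delta(i,j)$ and $\pm\delta(i,j)D_{j-1}$. This gives all the values in the stated time. ∎

### A Separation Algorithm for the Inequalities (3)

A call $\mathrm{SEP}(k,k',F,U)$ receives $U$ labelled for $F$, together with the values $g_l(F)$ for $k\le l\le k'$. The set $F$ itself is never stored. The initial call is $\mathrm{SEP}(1,T,\emptyset,[T])$, with all values zero.

1. If $k>k'$, set $\theta_j=k-1$ for every $j\in U$, and return.
2. Put $m=\lfloor(k+k')/2\rfloor$. Find $A\subseteq U$ maximizing $g_m(F\cup A)$, and denote $F\cup A$ by $S_m$.
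3. Compute $g_l(F\cup A)$ for $k\le l\le m$, record $g_m(S_m)$, and label $U\setminus A$ for $F\cup A$.
4. Call $\mathrm{SEP}(k,m-1,F\cup A,U\setminus A)$ and $\mathrm{SEP}(m+1,k',F,A)$.

**Proposition 5.** *For any point of $L^+$, the algorithm runs in $O(T\log T)$ time and $O(T)$ space. For every $l\in[T]$:*

a. *The largest violation of an inequality (3) with index $l$ is $g_l(S_l)-d_{l+1,T}$.*

b. *It is attained by $S=\{j:j\le l\le\theta_j\}$ and $R=\{j\in S:\delta(j^-,j)=x_j\}$.*

**Proof.** We claim that in every call, and for every $l\in[k,k']$, some maximizer $B$ of $g_l$ satisfies $F\subseteq B\subseteq F\cup U$. This is true initially. If it holds for a call, then $S_m$ maximizes $g_m$ over all subsets of $[T]$. Apply Proposition 3.

**Case 1.** $l<m$. The set $B\cup S_m$ maximizes $g_l$ and lies between $F\cup A$ and $F\cup U$.

**Case 2.** $l>m$. The set $B\cap S_m$ maximizes $g_l$ and lies between $F$ and $F\cup A$.

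Both recursive calls therefore inherit the claim, which proves a.

All sets $S_l$ produced within a call lie between its $F$ and $F\cup U$. By induction on the depth, each $j\in U$ belongs to $S_l$ for all $l<k$ and to no $S_l$ with $l>k'$. Every period reaches exactly one call with $k=k'+1$. Hence $S_l=\{j:\theta_j\ge l\}$, which proves b.

By Proposition 4, a call takes $O(|U|+k'-k+2)$ time apart from its recursive calls. At any one depth, the sets $U$ are disjoint and so are the intervals $[k,k']$. There are $O(\log T)$ depths and $O(T)$ calls, giving $O(T\log T)$ time. Pending calls also have disjoint sets and intervals, so $O(T)$ space suffices. ∎

The $T$ numbers $\theta_j$ thus encode a most violated inequality for every $l$, and any one of these inequalities can be written out in $O(T)$ time.

The interval representation in Proposition 3 need not hold for $\hat\kappa$. For the larger family we treat each $l$ separately.

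**Proposition 6.** *For any point of $L$, most violated inequalities (2) for all $l\in[T]$ can be found in $O(T^2\log T)$ total time.*

**Proof.** For fixed $l$, the largest violation is $\max_{0\le j\le l}V(j)-s_l$, where $V(0)=0$ and

$$V(j)=y_j+\max\Big\{\max_{0\le i<j}V(i)-d_{jl}x_j,\ \ \max_{1\le i<j}\,[V(i)-d_{jl}\rho(i,j)]\Big\}.$$

Note that $\rho(i,j)$ is the distance from $(i,1)$ to $(j,1)$ in the layered network, when the arc from $(k-1,b)$ to $(k,b')$ has length $v_k(1-b,b')$.

Bisect $[T]$ recursively. Consider an interval whose left half ends at $m$. For $i$ in the left half and $j$ in the right half,

$$\rho(i,j)=\min_{b\in\{0,1\}}\{\rho'_b(i)+\rho''_b(j)\},$$

where $\rho'_b(i)$ is the distance from $(i,1)$ to $(m,b)$, and $\rho''_b(j)$ is the distance from $(m,b)$ to $(j,1)$. Infinite distances are omitted. One backward and one forward pass compute these numbers. Sort the left half by each $\rho'_b$. Over all intervals this takes $O(T\log^2T)$ time, and it is done only once.

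For a given $l$, first evaluate $V$ on the left half recursively. For each $b$, build the upper envelope of the presorted lines $\lambda\mapsto V(i)-\lambda\rho'_b(i)$. Evaluate it at the monotone arguments $d_{jl}$ of the right half, subtract $d_{jl}\rho''_b(j)$, and keep the best candidate for each $j$. This takes linear time. Then recurse on the right half.

Every pair $i<j$ is accounted for before $V(j)$ is needed, and the first inner maximum is a running maximum. The time is $O(T\log T)$ for each $l$. Backtracking gives $S$ and $R$, and shortest paths between consecutive elements of $S$ give $a$. ∎

## 3. A MATCHING LOWER BOUND

We use two classical results.

- The convex hull of the permutations of $(1,\dots,n)$ is described by $u(A)\ge|A|(|A|+1)/2$ for $A\subseteq[n]$, with equality for $A=[n]$ (Rado 1952).
- An algebraic computation tree deciding membership in a subset of $\mathbb R^n$ with $M$ connected components has depth at least $C_1\log M-C_2n$, for absolute constants $C_1,C_2>0$ (Ben-Or 1983).

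**Proposition 7.** *Let all demands equal 1. Let $Q\supseteq\operatorname{conv}(X)$ be any set whose points satisfy $y([T])=T$ and the inequalities (3) with $R=S$. Every algebraic computation tree deciding membership in $Q$ has depth $\Omega(T\log T)$.*

**Proof.** Put $n=\lfloor(T-1)/4\rfloor$. For $u\in\mathbb R^n$, define a point $\xi(u)$ by $x_1=1$, $z_1=1-x_0$, $y_1=n+1$ and

$$x_{2i+1}=z_{2i+1}=1/n\quad(1\le i\le2n),$$
$$y_{2i+1}=\frac{2(n+u_i-i)}n,\qquad y_{2n+2i+1}=\frac{T-2n-2i}n\quad(1\le i\le n).$$

All other coordinates are zero.

Suppose that $u$ is a permutation. For each $i\in[n]$, take the plan with setups in periods $1$, $2i+1$ and $2n+2u_i+1$, in which each setup covers demand until the next. The average of these $n$ plans is $\xi(u)$, so $\xi(u)\in Q$.

Conversely, suppose that $\xi(u)\in Q$. The equation $y([T])=T$ gives $u([n])=n(n+1)/2$. An inequality (3) with $R=S$ can be written as

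$$y([l]\setminus S)+\sum_{j\in S}d_{jl}x_j\ge l.$$

Given $A\subseteq[n]$ with $|A|=r\ge1$, take $l=2n+2r$ and $[l]\setminus S=\{1\}\cup\{2i+1:i\in A\}$. Multiplying by $n$, we get

$$n(n+1)+\sum_{i\in A}2(n+u_i-i)+\sum_{i\in[n]\setminus A}(l-2i)+\sum_{k=1}^{r-1}2(r-k)\ge nl.$$

This simplifies to $u(A)\ge r(r+1)/2$. Hence $u$ is a convex combination of permutations.

By strict convexity, the only such combinations with $\sum u_i^2=\sum_{i\le n}i^2$ are the permutations themselves. A tree for $Q$, with $O(T)$ further operations, therefore decides membership in a set of $n!$ isolated points. Ben-Or's theorem completes the proof. ∎

Membership in $L^+$ can be tested in $O(T)$ time. Taking for $Q$ the points of $L^+$ that satisfy (3), we conclude that the bound of Proposition 5 is optimal in this model, even if only a yes or no answer is required.

## 4. THE TWO CONVEX HULLS

The next statement is, in substance, the theorem of Van Hoesel, Wagelmans and Wolsey (1994), and we do not claim it as new. As the example shows, it is sensitive to the bounds placed on $z$, so we prove the precise version that we use. The proof follows the greedy principle for polymatroids (Edmonds 1970).

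**Proposition 8.** *The set $\operatorname{conv}(X^+)$ consists of the points of $L^+$ that satisfy (3).*

**Proof.** One inclusion is Proposition 1. For the other, let $(y,x,z)\in L^+$ satisfy (3), and let $\alpha\in\mathbb R^T$. It suffices to construct a random point of $X^+$ with $E\tilde x=x$, $E\tilde z=z$ and $E\alpha\tilde y\ge\alpha y$, since then no hyperplane separates $(y,x,z)$ from $\operatorname{conv}(X^+)$.

Rank the periods by nonincreasing $\alpha_i$, and use $[0,1]$ as the probability space. At the start of period $t$, order the outcomes by their best ranked setup so far, worst first. Outcomes with no setup come first of all. Following this order, make two selections.

- Among the outcomes with $\tilde x_{t-1}=1$, select measure $x_t-z_t\le x_{t-1}$, and set $(\tilde x_t,\tilde z_t)=(1,0)$.
- Among all outcomes not yet selected, select measure $z_t\le 1-(x_t-z_t)$, and set $(\tilde x_t,\tilde z_t)=(1,1)$.

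Set $(\tilde x_t,\tilde z_t)=(0,0)$ elsewhere.

Let $S$ be an initial segment of the ranking. The outcomes with no setup in $S\cap[t-1]$ have priority in both selections. Let $u_t$ be their measure, and let $b_t$ and $\mu_t$ be the measures of those among them with $\tilde x_{t-1}=1$ and $\tilde x_t=1$, respectively. Then

$$\mu_t=\min\{u_t,\ \min\{b_t,x_t-z_t\}+z_t\}=\min\{u_t,\,x_t,\,b_t+z_t\}.$$

We have $b_1=x_0$. If $t-1\in S$, then $b_t=0$. For any other $t>1$, $b_t=\mu_{t-1}$ and $u_t=u_{t-1}$. Using $x_{t-1}+z_t\ge x_t$, induction gives $\mu_t=\min\{u_t,\delta(i,t)\}$, where $i$ is the last element of $S$ before $t$, or $0$. The probability of a setup in $S\cap[t]$ is therefore $\min\{1,\kappa(S\cap[t])\}$.

For $S=[T]$, (5) now shows that $[t]$ almost surely contains a setup whenever $d_t>0$. Produce $d_t$ at the best ranked such setup. By (5), $E\tilde y(S)\ge y(S)$ for every initial segment $S$, with equality for $[T]$. Summation by parts gives $E\alpha\tilde y\ge\alpha y$. ∎

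Propositions 5, 7 and 8 show that the separation problem for $\operatorname{conv}(X^+)$ has worst-case complexity $\Theta(T\log T)$ in the algebraic model. When $f\ge0$, linear optimization over this polytope gives the optimal value of (1).

The convex hull of $X$ is more complicated. The following facets show that the restriction to two values in Proposition 2 cannot be removed.

**Proposition 9.** *Let $T=2n+1$ with $n\ge2$, let all demands be positive, and put $d_{T+1}=0$. Define $q_1=1$ and $q_k=q_{k-1}d_{2k}/d_{2k,2k+2}$ for $2\le k\le n$. Then*

$$y_1+y_3+d_{24}x_2+\sum_{k=2}^n\big[q_ky_{2k}+(q_{k-1}-q_k)\,d_{2k}\,(x_{2k+1}-z_{2k+1})\big]\ge d_{14}\tag{6}$$

*defines a facet of $\operatorname{conv}(X)$.*

**Proof.** Regard the left side as a cost. Note that the $q_k$ decrease, and that $x_i-z_i=x_{i-1}x_i$ on $X$.

We first prove validity. If $x_2=1$, it follows from $y_1\ge d_1$. Otherwise, let $m$ be the first $k\ge2$ with $x_{2k+1}=1$, or $n+1$ if there is none. The demands $d_1,d_2,d_3$ cost 1 per unit. For $2\le k<m$, the demands $d_{2k},d_{2k+1}$ cost at least $q_k$ per unit. If $x_{2m}=0$, the demand $d_{2m}$ costs at least $q_{m-1}$ per unit. If $x_{2m}=1$, it costs at least $q_m$ per unit, and the charge $(q_{m-1}-q_m)d_{2m}$ is also paid. The total is thus at least

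$$C_m=d_{13}+\sum_{k=2}^{m-1}q_kd_{2k,2k+1}+q_{m-1}d_{2m}.$$

Now $C_2=d_{14}$ and $C_{m+1}-C_m=q_md_{2m,2m+2}-q_{m-1}d_{2m}=0$, so (6) is valid. It is strict when everything is produced in period 1.

Next, suppose that an equation holds at every point of $X$ at which (6) is tight. Using $y([T])=D_T$, $x_1=1$, $z_1=1-x_0$ and $z_2=0$, write it as

$$\sum_{i\ne2}\alpha_iy_i+\sum_{i\ge2}\beta_ix_i+\sum_{i\ge3}\gamma_i(x_i-z_i)=\pi.$$

We use the following tight plans. In each, a setup covers demand until the next setup.

- Plan $A$ has setups in periods 1 and 2.
- Plan $B_m$, for $2\le m\le n+1$, has setups in period 1, in the periods $2k$ with $2\le k<m$, and in period $2m+1$ if $m\le n$.
- Plan $B'_m$, for $2\le m\le n$, has the setups of $B_m$ and one more in period $2m$.

Plan $A$ stays tight when idle setups are added, provided no pair $2k,2k+1$ with $k\ge2$ is set up. Adding a single setup gives $\beta_i=0$ for $i\ge4$, and $\beta_3+\gamma_3=0$. Adding the pair $2k-1,2k$ gives $\gamma_{2k}=0$ for $k\ge2$. Moving production from period 2 to an added setup in period $2k+1$ gives $\alpha_{2k+1}=0$ for $k\ge2$.

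Adding an idle setup in period 3 to $B_2$ gives $\beta_3=0$, and hence $\gamma_3=0$. Moving production from period 1 to that setup gives $\alpha_3=\alpha_1$.

Put $r_1=\alpha_1$ and $r_k=\alpha_{2k}$ for $k\ge2$. Comparing $B_m$ with $B_{m+1}$ gives $r_md_{2m,2m+2}=r_{m-1}d_{2m}$, so $r_m=\alpha_1q_m$. Comparing $B_m$ with $B'_m$ gives $\gamma_{2m+1}=\alpha_1(q_{m-1}-q_m)d_{2m}$. Finally, $B_2$ gives $\pi=\alpha_1d_{14}$, and $A$ gives $\beta_2=\alpha_1d_{24}$. The equation is therefore $\alpha_1$ times (6) at equality. ∎

Every sequence $1=q_1>\dots>q_n>0$ occurs in (6) for suitable demands. Indeed, take $d_2$ and the odd-numbered demands equal to 1, and set $d_{2k}=q_k(1+d_{2k+2})/(q_{k-1}-q_k)$ for $k=n,\dots,2$. Even with unit demands, (6) has $n+1$ distinct production coefficients, including $q_k=3^{1-k}$ for $k<n$. So no family with a bounded number of distinct production coefficients describes $\operatorname{conv}(X)$ for all $T$.

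Two questions remain open. We have not obtained a complete description of $\operatorname{conv}(X)$ in the original variables, and we do not know whether the whole family (2) can be separated in near-linear time.
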